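# Learning the Finite-Storage Optimum in Convex Energy Harvesting Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how quickly a multihop energy harvesting network can learn to match the best policy for the storage it actually has. Earlier learning-aided schemes are compared with the optimum for unlimited storage, and need larger batteries for higher accuracy. We assume i.i.d. system states with an unknown law, convex action sets (for example, through time sharing), bounded flows at each buffer, and a charge for undelivered packets. We give a centralized algorithm, Dynamic Offset Learning (DOL), whose regret over $T$ slots against the optimal causal policy with the *same* storage is $O(J\sqrt{\chi T})$. Here $J$ is the number of batteries and data queues, and $\chi$ is the ratio of the arithmetic to the harmonic mean of their capacities. The bound involves neither the number of system states nor the scale of the capacities. Against the optimal policy with a fraction $\delta$ less storage, the regret is $O(\delta^{-1}\log T)$ per unit of storage. At unit capacities, the first bound is minimax optimal, and the second is optimal up to the logarithm for small $\delta$ and $T\ge\delta^{-2}$. These guarantees are statistical: the work per slot is exponential in the number of samples used.

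## I. Introduction

A network powered by harvested energy must constantly choose between spending energy now and saving it for a better channel. The right choice depends on statistics that are unknown at deployment, and on storage devices whose sizes cannot be changed afterwards. In this paper, we study how much experience such a network needs before it uses those devices almost optimally.

There is a large literature on control without prior statistics. Queue-based algorithms come within $\epsilon$ of the optimal utility with $O(1/\epsilon)$ storage [2], and [3] studies the tradeoff between utility and storage for a sensor node. Dual learning [4] adds an empirical Lagrange multiplier to the queue vector. Huang [1] adapted it to energy harvesting networks. Under a polyhedral condition, his algorithm LEM needs $O(\epsilon^{-2/3}\log^2(1/\epsilon))$ storage, and approaches the optimal multiplier in a time of the same order. Later learning-aided schemes include [5], [6].

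However, all of these works use the optimum for *unlimited* storage as their benchmark. For fixed hardware, their guarantees leave a gap that does not close with time. The benchmark can also be far out of reach: for the node in Appendix E it is about twice what any policy achieves.

Guarantees for a fixed battery have mostly concerned a single store. They include constant-gap policies [7], asymptotic convergence of Q-learning [8], and regret against a parametric policy class [9]. See [10] for related results in inventory control. For a network, the exact optimum solves a dynamic program with one dimension per buffer, driven by a state that can take exponentially many values. General reinforcement learning bounds grow with the size of that program [11]. Bounds that exploit exogenous inputs [12], [13] still grow with the planning horizon, or with the number of input or controlled states.

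We show that in convex networks these costs can be avoided by developing the design of [1]. LEM shifts each queue by a learned *constant*. We let the shift depend on the history of system states, and update the whole shift process once per sample. An error in the shift causes a loss that is linear in the movement of the buffer's price. The queue-based controller, meanwhile, earns a gain that is quadratic in the same movement. This gain pays for the variance of the learning step.

The closest methods are those of Zhang and Jaillet [14] and Cetin, Chen and Goldberg [15]. They run stochastic gradient methods over history-dependent policies and evaluate the iterates recursively, much as in sparse sampling [16]. We borrow this idea. Those works allow general input processes, assume a simulator, and obtain stochastic-gradient rates whose constants depend on the sizes of the decision sets. The cancellation just described is what removes the scale of the capacities here and gives the logarithmic bound. We also use the standard analysis of projected gradient steps [17]. Comparison with a slightly smaller system is the resource augmentation of [18].

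Our contributions, for the convex model of Section II, are as follows.

- For i.i.d. states, DOL comes within $\epsilon$ per buffer of the exact finite-storage optimum in $O(\chi/\epsilon^2)$ slots (Theorem 1). With bounded flows and comparable capacities, this time is independent of the network size, the number of states and the battery size.
- Against a benchmark with a fraction $\delta$ less storage, its regret is logarithmic in $T$ (Theorem 2). Neither result needs a polyhedral, smoothness, uniqueness or slackness condition.
- At unit capacities, and for small $\epsilon$ and $\delta$, every algorithm needs $\Omega(\min\{\epsilon^{-2},(\delta\epsilon)^{-1}\})$ slots in the worst case (Theorem 3).
- The sample bound extends to the objective of [1], with fixed batteries and unbounded data queues (Theorem 4). We also give an inexpensive variant whose guarantee depends on the quality of supplied features (Theorem 5).

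Section II gives the model and Section III the algorithm. Section IV states the performance results, and Section V concludes. Proofs are in the appendices.

## II. The System Model

We consider a directed network of $N$ nodes operating in slots $t=1,2,\dots$. For a nonnegative vector $C$, write $|C|=\sum_jC_j$. Let $[y]_a^b$ be the point of $[a,b]$ nearest to $y$.

### A. The Traffic and Utility Model

In each slot, node $n$ admits an amount $R_n^{(c)}\in[0,R_{\max}]$ of data destined for node $c$ and earns $U_n^{(c)}(R_n^{(c)})$. Each utility function is concave and nondecreasing, vanishes at zero, and has slope at most $\beta$. Every admitted unit that is not delivered costs $\beta$.

### B. The Transmission and Energy Harvesting Model

The system state $z(t)$ lists all channel conditions and harvestable energies. It is i.i.d. over slots with law $\pi$ on a finite set, and its components may be arbitrarily correlated. The controller knows the model and observes $z(t)$ before acting. It does not know $\pi$.

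In state $z$, node $n$ harvests $e_n\in[0,h_n(z)]$. The link powers $P_{[n,m]}$ and commodity rates $\mu^{(c)}_{[n,m]}$ are chosen jointly from a set $\mathcal P(z)$.

**Assumption 1.** Each $\mathcal P(z)$ is a nonempty, compact, convex set of nonnegative vectors. Its elements satisfy $\sum_c\mu^{(c)}_{[n,m]}\le\kappa P_{[n,m]}$. It is closed under setting one rate to zero, and under setting all powers and rates of one transmitting node to zero. ◇

The interference model of [1] satisfies this assumption if zero power gives zero rate and time sharing within a slot is allowed. We choose the units of utility and energy so that $\beta=\kappa=1$.

An action is $x=(R,e,P,\mu)$. The actions available in state $z$ form a compact convex set $\mathcal X(z)$, and we write $f(x)=U_{tot}(R)=\sum_{n,c}U_n^{(c)}(R_n^{(c)})$.

### C. Queueing Dynamics

We call both batteries and data queues *buffers*, and index them by $j=1,\dots,J$. Let $\mathcal E$ be the set of batteries. Data leaves the network when it reaches its destination.

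An action withdraws $u_j(x)$ from buffer $j$ and deposits $v_j(x)$. For a battery, these are the node's total power and its harvest. For a data queue, they are the outgoing rate and the incoming rate plus admissions. Both are linear in $x$, and we let $d$ be an upper bound on all of them.

Buffer $j$ has capacity $B_j>0$ and starts at $Q_j(1)=0$. A trajectory is *feasible* if

$$u_j(x(t))\le Q_j(t),\qquad Q_j(t+1)=Q_j(t)-u_j(x(t))+v_j(x(t))-D_j(t)\in[0,B_j],\tag{1}$$

where $D_j(t)\ge0$ is the amount discarded.

### D. Utility Maximization

The net utility over $T$ slots is

$$\mathcal U(T)=\sum_{t=1}^Tf(x(t))-\sum_{j\notin\mathcal E}\Big[\sum_{t=1}^TD_j(t)+Q_j(T+1)\Big].$$

Let $\mathrm{OPT}_T(B)$ be the supremum of $\mathbb E\,\mathcal U(T)$ over all feasible causal policies. These policies may use both $\pi$ and $T$.

The *regret* of an algorithm is $\mathrm{OPT}_T(B)-\mathbb E\,\mathcal U(T)$. Its *convergence time* is the least $T_\epsilon$ such that the regret is at most $\epsilon JT$ for every $\pi$ and every $T\ge T_\epsilon$.

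### E. Discussion of the Model

We depart from [1] by assuming convexity, by making the data queues finite, and by collecting utility slot by slot. Theorem 4 removes the last two differences. Convergence time in [1] is the time to approach an optimal multiplier. With fixed storage the value of energy keeps changing, so we measure convergence by utility. The two times are not directly comparable.

## III. Algorithm Design via Learning

We first replace the constraints (1) by charges. We then describe a controller with a time-varying offset, and finally show how to learn the offset.

### A. Design Approach

A *plan* is a sequence $x(t)\in\mathcal X(z(t))$ that may violate (1). Split slot $t$ into two *steps*, with flows

$$y_j(2t-1)=-u_j(x(t)),\qquad y_j(2t)=v_j(x(t)).$$

Let $p_j=1$ for a battery and $p_j=0$ for a data queue. Define

$$\Lambda_j=[p_j-1,p_j],\qquad \phi_j(w)=\max_{\lambda\in\Lambda_j}\lambda w .$$

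Thus $\phi_j(w)$ is the charge for adding $w$ to buffer $j$ from outside. Supplying energy and removing data cost one per unit, and the opposite operations are free. The *value* of a plan with capacities $C$ is

$$\Psi_T(x;C)=\sum_{t=1}^Tf(x(t))-\min_a\sum_j\sum_{s=1}^{2T}\phi_j\big(a_j(s)-a_j(s-1)-y_j(s)\big).\tag{2}$$

The minimum is over levels $a_j(s)\in[0,C_j]$ with $a_j(0)=a_j(2T)=0$. The value is concave in $x$, nondecreasing in $C$, and superadditive under concatenation of plans.

A plan is carried out as follows.

**Repair rule.** For each buffer let $\rho_j=\min\{1,Q_j(t)/u_j(x(t))\}$, with $\rho_j=1$ if $u_j(x(t))=0$. A node with battery $i$ multiplies its planned powers by $\rho_i$. From each of its data queues $j$ it removes $\rho_j$ times the planned amount for each link, sends a fraction $\rho_i$ of this, and drops the rest. It admits and harvests as planned, and discards any overflow.

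The resulting trajectory is feasible by Assumption 1. We will also use the dual function of the problem with unlimited storage:

$$g_z(\lambda)=\max_{x\in\mathcal X(z)}\big\{f(x)+\lambda\cdot(v(x)-u(x))\big\},\qquad g^*=\min_{\lambda\in\prod_j\Lambda_j}\mathbb E\,g_{z(t)}(\lambda).$$

**Lemma 1.**

(a) Every feasible trajectory has $\mathcal U(T)\le\Psi_T(x;B)$.

(b) Applying the repair rule to any plan $x$ gives $\mathcal U(T)\ge\Psi_T(x;B)$ for all $T$.

(c) For all capacities $C$, we have $\mathrm{OPT}_T(C)\le Tg^*$ and $\mathrm{OPT}_{T+T'}(C)\le\mathrm{OPT}_T(C)+\mathrm{OPT}_{T'}(C)+|C|$. ◇

*Proof.* See Appendix A.

### B. The Offset-Augmented Controller

The controller has parameters $V_j>0$ and $W_j\ge0$. Before acting in slot $t$, it is given *offsets* $\xi_j(2t-1),\xi_j(2t)\in[0,W_j]$. Starting from $a_j(0)=0$, it keeps virtual levels and prices

$$a_j(s)=\big[a_j(s-1)+y_j(s)\big]_{\xi_j(s)}^{\xi_j(s)+V_j},\qquad \lambda_j(s)=p_j-\frac{a_j(s)-\xi_j(s)}{V_j}\in\Lambda_j.\tag{3}$$

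It plans an action that satisfies

$$x(t)\in\arg\max_{x\in\mathcal X(z(t))}\big\{f(x)+\lambda(2t)\cdot v(x)-\lambda(2t-1)\cdot u(x)\big\}.\tag{4}$$

The prices in (4) are those that $x(t)$ itself produces through (3), as in an implicit gradient step. They are continuous in $x(t)$, and the objective is continuous and concave. Kakutani's fixed point theorem therefore gives a solution. We fix a deterministic rule for selecting one.

With constant offsets, this is an implicit version of the augmented controller of [1].

Let $G(t)$ be the maximum in (4), and let $\Delta_j(s)=\lambda_j(s+1)-\lambda_j(s)$. Since $y_j(1)\le0$, we always have $\lambda(1)=p$. We set $\lambda(0)=p$ as well. Below, $\sum_{j,s}$ runs over all buffers and over $1\le s<2T$. The *levels* of a feasible trajectory $(x^*,Q^*)$ are

$$a_j^*(2t-1)=Q_j^*(t)-u_j(x^*(t)),\qquad a_j^*(2t)=Q_j^*(t+1).$$

**Lemma 2.** For every state sequence and every choice of offsets,

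$$\Psi_T(x;V+W)\ge\sum_tG(t)+\sum_{j,s}\Big[\xi_j(s)\Delta_j(s)+\frac{V_j}2\Delta_j(s)^2\Big]-|V+W|.\tag{5}$$

For every feasible trajectory on the same states, with net utility $\mathcal U^*(T)$ and levels $a^*$,

$$\sum_tG(t)\ge\mathcal U^*(T)-\sum_{j,s}a_j^*(s)\Delta_j(s).\tag{6}$$

Moreover,

$$\sum_tG(t)\ge\sum_tg_{z(t)}(\lambda(2t-2))-d\sum_{j,s}|\Delta_j(s)|.\quad◇\tag{7}$$

*Proof.* See Appendix B.

By (5) and (6), the loss at one buffer and one step is at most $(a^*-\xi)\Delta-\frac V2\Delta^2$. The offset should therefore track the level that an optimal policy would hold. That level is unknown, but a gradient step on the offset needs only $\Delta$.

### C. Dynamic Offset Learning

**Learning procedure.** The inputs are $V$, $W$ and sampled states $\zeta_1,\dots,\zeta_{L-1}$. We define $L$ controllers, each on *every* possible state history. Set $\xi^1=0$, and for $l=1,\dots,L$ do the following.

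- **Control.** Controller $l$ runs (3)–(4) with offsets $\xi^l$. Denote its plan by $x^l$ and its price increments by $\Delta^l$.
- **Sample substitution** (for $l<L$). The increment $\Delta^l(2t)$ depends on $z(1),\dots,z(t+1)$. Let $\hat\Delta^l(2t)$ be its value when $z(t+1)$ is replaced by $\zeta_l$. Let $\hat\Delta^l(2t-1)=\Delta^l(2t-1)$.
- **Offset update** (for $l<L$). Set

$$\xi_j^{l+1}(s)=\Big[\xi_j^l(s)+\frac{V_j}2\hat\Delta_j^l(s)\Big]_0^{W_j}.\tag{8}$$

The output is the plan $\bar x=\frac1L\sum_lx^l$. By induction on $l$, the offsets and actions for slot $t$ depend only on the samples and on $z(1),\dots,z(t)$. Hence $\bar x$ is causal.

**Dynamic Offset Learning (DOL).** For $L=1,2,4,\dots$, frame $L$ consists of slots $L,\dots,2L-1$. In this frame, run the learning procedure with the samples $z(1),\dots,z(L-1)$, restarting its clock and virtual levels. Carry out $\bar x$ by the repair rule. Optionally, choose a learning time $T_0$ that is a power of two, and let frame $T_0$ continue forever. Otherwise set $T_0=\infty$. ◇

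The theorems below specify $V$ and $W$.

### D. Remarks on DOL

DOL does not estimate $\pi$ or a value function, and it does not need to know $T$. The same sample $\zeta_l$ is used at every history. Most states may never have been observed.

Only finitely many histories are evaluated in each slot. Controller $l$ is needed at the real history followed by any subsequence of $\zeta_{L-1},\dots,\zeta_l$. This requires fewer than $2^L$ solutions of (4) per slot. The count does not depend on the network, but it is exponential in $L$. Thus DOL determines how much *experience* is needed, and we do not claim that it is computationally practical.

## IV. Performance Analysis

### A. Assumptions

Assumption 1 holds throughout, and the states are i.i.d. except in Theorem 5. Define

$$\chi=\frac1{J^2}\sum_jB_j\sum_j\frac1{B_j},\qquad \Gamma=dJ\sqrt\chi .$$

We have $1\le\chi\le\max_jB_j/\min_jB_j$. Multiplying all capacities by the same factor leaves $\chi$ unchanged.

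### B. Performance Results

The first lemma bounds the loss of the learning procedure.

**Lemma 3.** Let the samples be i.i.d. with law $\pi$ and independent of the states. If $\theta\in[0,1]$ and $(1-\theta)C\le W$, then for all $T$,

$$\mathbb E\,\Psi_T(\bar x;V+W)\ge(1-\theta)\mathrm{OPT}_T(C)+\theta Tg^*-2T\sum_j\frac{W_j^2/L+\theta^2d^2}{V_j}-|V+W|.\quad◇$$

*Proof.* See Appendix C.

Our main theorem compares DOL with the optimal policy for the same hardware.

**Theorem 1.** In frame $L$, let $\alpha=|B|/(\Gamma\sqrt L)$. Use $(V,W)=(\alpha B,(1-\alpha)B)$ if $\alpha\le1$, and $(V,W)=(B/\alpha,0)$ otherwise. Then for every $\pi$ and every $T$,

$$\mathrm{OPT}_T(B)-\mathbb E\,\mathcal U(T)\le21\,dJ\sqrt{\chi T}+4\,dJT\sqrt{\chi/T_0}.$$

In particular, $T_\epsilon=O(d^2\chi/\epsilon^2)$ whenever $T_0\ge64d^2\chi/\epsilon^2$. ◇

*Proof.* See Appendix D.

A small margin of storage changes the order of the regret.

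**Theorem 2.** Fix $\delta\in(0,1)$. Use $V=\delta B$ and $W=(1-\delta)B$ in every frame, with $T_0=\infty$. Then for every $\pi$ and every $T$,

$$\mathrm{OPT}_T((1-\delta)B)-\mathbb E\,\mathcal U(T)\le\frac{2|B|}{\delta}\log_2(2T).\quad◇$$

*Proof.* See Appendix D.

This bound depends on the network only through its total storage. For bounded capacities, the convergence time against this benchmark is $O\big(\frac1{\delta\epsilon}\log\frac1{\delta\epsilon}\big)$. The next theorem is a converse to both results.

**Theorem 3.** There are absolute constants $c_0,c_1>0$ with the following property. For every even $J$, there is a network with $d=1$ and all $B_j=1$ such that, whenever $\delta\in[0,1)$ and $\min\{\sqrt T,1/\delta\}\ge c_0$, every algorithm has a law $\pi$ for which

$$\mathrm{OPT}_T((1-\delta)B)-\mathbb E\,\mathcal U(T)\ge c_1J\min\{\sqrt T,1/\delta\}.\quad◇$$

*Proof.* See Appendix E.

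At unit capacities with $d=1$, the minimax convergence time is therefore $\Theta(\epsilon^{-2})$. With a small margin $\delta$, it is $1/(\epsilon(\epsilon+\delta))$ up to a logarithmic factor. We do not claim that these orders are optimal at every capacity.

We now return to the objective of [1]. Let the batteries be fixed and the data queues unbounded. Consider causal policies that know $\pi$, drop no data, have limiting mean admission rates $\bar r$, and have finite time-average expected backlog. Let $U^*$ be the supremum of $U_{tot}(\bar r)$ over these policies. Put

$$B_{\mathcal E}=\sum_{j\in\mathcal E}B_j,\qquad \Gamma_{\mathcal E}=d\Big(B_{\mathcal E}\sum_{j\in\mathcal E}B_j^{-1}\Big)^{1/2}.$$

For equal batteries of any size, $\Gamma_{\mathcal E}=dN$.

**Theorem 4.** Stay idle for $L-1$ slots to collect samples, and then run the learned plan forever with the repair rule. Let $\alpha=\min\{1,B_{\mathcal E}/(\Gamma_{\mathcal E}\sqrt L)\}$. Use $(V_j,W_j)=(\alpha B_j,(1-\alpha)B_j)$ for batteries. Cap each data queue at $K$, and use $(V_j,W_j)=(K,0)$ for it. Then for every integer $H\ge1$,

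$$\liminf_{T\to\infty}\frac{\mathbb E\,\mathcal U(T)}T\ge U^*-\frac{4\Gamma_{\mathcal E}}{\sqrt L}-\frac{B_{\mathcal E}}H-\frac{2Jd^2H}K.\quad◇$$

*Proof.* See Appendix F.

With $H=\lceil\sqrt K\rceil$, the last two terms vanish as $K$ grows, uniformly in $\pi$. By Jensen's inequality and $\beta=1$, the utility of the mean *delivered* rates is at least $\mathbb E\,\mathcal U(T)/T$. So for equal batteries, $O(d^2/\epsilon^2)$ samples suffice for a long-run loss of $\epsilon$ per node.

Finally, Lemma 2 gives a variant that solves (4) only once per slot. Suppose that features $\psi(s)\in\mathbb R^k$, of Euclidean norm at most one, are available before the action of slot $\lceil s/2\rceil$. They might encode recent harvests or forecasts. Run one controller with $V=\delta B$, $W=(1-\delta)B$ and

$$\xi_j(s)=\big[\omega_j(t)\cdot\psi(s)\big]_0^{W_j},\qquad \omega_j(t)=\frac{V_j}{10}\sum_{r=1}^{2t-3}\tilde\Delta_j(r)\psi(r),\qquad t=\lceil s/2\rceil .$$

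Here $\tilde\Delta_j(s)=0$ if $\Delta_j(s)\big(\omega_j(t)\cdot\psi(s)-\xi_j(s)\big)>0$, and $\tilde\Delta_j(s)=\Delta_j(s)$ otherwise. This treatment of clipping follows the constraint reductions of online learning, such as [19].

**Theorem 5.** Carry out this plan by the repair rule. For every state sequence, every trajectory feasible with capacities $(1-\delta)B$, and all vectors $\omega_j^*$,

$$\mathcal U^*(T)-\mathcal U(T)\le|B|+\sum_j\frac1{\delta B_j}\Big[5\|\omega_j^*\|^2+\sum_{s=1}^{2T-1}\big(a_j^*(s)-\omega_j^*\cdot\psi(s)\big)^2\Big].\quad◇$$

*Proof.* See Appendix G.

The regret is thus constant against any policy for the smaller capacities whose levels are linear in the features.

## V. Conclusion

We have shown that a queue-based controller with a learned, history-dependent offset attains the exact finite-storage optimum of a convex energy harvesting network with i.i.d. states. For bounded flows and comparable capacities, the experience needed for a given accuracy per buffer does not grow with the network, its state space or its batteries. A small storage margin makes the regret logarithmic. It remains open whether these guarantees can be obtained in polynomial time, whether the factor $\chi$ is necessary, and what holds without convexity.

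## References

[1] L. Huang, "Fast-convergent learning-aided control in energy harvesting networks," arXiv:1503.05665, 2015.

[2] L. Huang and M. J. Neely, "Utility optimal scheduling in energy-harvesting networks," *IEEE/ACM Trans. Netw.*, 2013.

[3] R. Srivastava and C. E. Koksal, "Basic performance limits and tradeoffs in energy-harvesting sensor nodes with finite data and energy storage," *IEEE/ACM Trans. Netw.*, 2013.

[4] L. Huang, X. Liu and X. Hao, "The power of online learning in stochastic network optimization," *ACM SIGMETRICS*, 2014.

[5] T. Chen, Q. Ling and G. B. Giannakis, "Learn-and-adapt stochastic dual gradients for network resource allocation," arXiv:1703.01673, 2017.

[6] H. Yu and M. J. Neely, "Learning-aided optimization for energy-harvesting devices with outdated state information," *IEEE/ACM Trans. Netw.*, 2019.

[7] D. Shaviv and A. Özgür, "Universally near optimal online power control for energy harvesting nodes," *IEEE J. Sel. Areas Commun.*, 2016.

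[8] P. Blasco, D. Gündüz and M. Dohler, "A learning theoretic approach to energy harvesting communication system optimization," *IEEE Trans. Wireless Commun.*, 2013.

[9] K. Asgari and M. J. Neely, "Online constrained control of storage systems via simplex disturbance-action policies," arXiv:2609.07690, 2026.

[10] H. Qin, D. Simchi-Levi and R. Zhu, "Information limits of multistage inventory control: Learning, valuation, and censoring," arXiv:2609.37380, 2026.

[11] T. Jaksch, R. Ortner and P. Auer, "Near-optimal regret bounds for reinforcement learning," *J. Mach. Learn. Res.*, 2010.

[12] J. Wan, S. R. Sinclair, D. Shah and M. J. Wainwright, "Exploiting exogenous structure for sample-efficient reinforcement learning," arXiv:2409.14557, 2024.

[13] C. Pla, H. Richard, M. Abeille and V. Perchet, "Minimax PAC bounds for learning in exogenous contextual MDPs," arXiv:2606.25170, 2026.

[14] J. Zhang and P. Jaillet, "Efficient online mirror descent stochastic approximation for multi-stage stochastic programming," arXiv:2506.15392, 2025.

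[15] S. Cetin, Y. Chen and D. A. Goldberg, "Online stochastic packing and combinatorial allocation with general correlations," arXiv:2508.13458, 2025.

[16] M. Kearns, Y. Mansour and A. Y. Ng, "A sparse sampling algorithm for near-optimal planning in large Markov decision processes," *Machine Learning*, 2002.

[17] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," *ICML*, 2003.

[18] D. D. Sleator and R. E. Tarjan, "Amortized efficiency of list update and paging rules," *Commun. ACM*, 1985.

[19] A. Cutkosky and F. Orabona, "Black-box reductions for parameter-free online learning in Banach spaces," *COLT*, 2018.

## Appendix A – Proof of Lemma 1

For a level sequence $a$, call $a_j(s)-a_j(s-1)-y_j(s)$ its *adjustment* at step $s$. The function $\phi_j$ is subadditive, is additive on numbers of the same sign, and satisfies $\phi_j(w)+\phi_j(-w)=|w|$.

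**(a)** Use the levels of the trajectory in (2), with the last level replaced by zero. The adjustment is $0$ at odd steps and $-D_j(t)$ at step $2t$, with an additional $-Q_j(T+1)$ at the last step. The expression in (2) then equals $\mathcal U(T)$.

**(b)** Let $b_j(0)=0$ and $b_j(s)=[b_j(s-1)+y_j(s)]_0^{B_j}$, with adjustments $w_j(s)$. Under the repair rule,

$$Q_j(t+1)=\min\{(Q_j(t)-u_j)^++v_j',\,B_j\},$$

where the actual deposit $v_j'$ equals $v_j$ for a battery and is at most $v_j$ for a data queue. By induction, $Q_j(t+1)=b_j(2t)$ for batteries and $Q_j(t+1)\le b_j(2t)$ for data queues.

There are three kinds of loss.

- A data queue overflows in slot $t$ by at most $\phi_j(w_j(2t))$.
- Its final content is at most $\phi_j(-b_j(2T))$.
- Since $\kappa=1$, a node with battery $i$ drops at most $(1-\rho_i)u_i=\phi_i(w_i(2t-1))$ in slot $t$ for lack of energy.

Hence

$$\mathcal U(T)\ge\sum_tf(x(t))-\sum_j\Big[\sum_{s=1}^{2T}\phi_j(w_j(s))+\phi_j(-b_j(2T))\Big].\tag{9}$$

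Take any $a$ allowed in (2), and omit the index $j$. If $w(s)>0$ then $b(s)=0$, and if $w(s)<0$ then $b(s)=B$. So $w(s)$ and $a(s)-b(s)$ never have opposite signs, and

$$\begin{aligned}\phi(w(s))+\phi(a(s)-b(s))&=\phi\big(a(s)-b(s-1)-y(s)\big)\\&\le\phi\big(a(s)-a(s-1)-y(s)\big)+\phi\big(a(s-1)-b(s-1)\big).\end{aligned}$$

Summing over $s$ bounds the bracket in (9) by the total charge of $a$. This proves (b).

**(c)** For a constant $\lambda_j\in\Lambda_j$, the total charge of buffer $j$ in (2) is at least $-\lambda_j\sum_sy_j(s)$. Thus $\Psi_T\le\sum_tg_{z(t)}(\lambda)$, and (a) gives the first claim.

For the second claim, take a policy for $T+T'$ slots and apply (a). Forcing $a_j(2T)=0$ raises the charge by at most $\phi_j(-a_j(2T))+\phi_j(a_j(2T))\le C_j$. It also splits the value into those of two plans. The first is causal, and so is the second after conditioning on the first $T$ states. By (b), their expected values are at most $\mathrm{OPT}_T(C)$ and $\mathrm{OPT}_{T'}(C)$. ∎

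## Appendix B – Proof of Lemma 2

We omit the index $j$. For any sequence with $a(0)=0$, summation by parts gives

$$\sum_{s=1}^{2T}\lambda(s)\big(a(s)-a(s-1)\big)=\lambda(2T)a(2T)-\sum_{s=1}^{2T-1}a(s)\Delta(s).\tag{10}$$

**Proof of (5).** Let $w(s)$ be the adjustments of the virtual level, and let $q(s)=p-\lambda(s)\in[0,1]$. Then $a=\xi+Vq\in[0,V+W]$. By (3), $w(s)>0$ implies $\lambda(s)=p$, and $w(s)<0$ implies $\lambda(s)=p-1$. So $\phi(w(s))=\lambda(s)w(s)$.

Replacing $a(2T)$ by zero adds at most $(1-p)a(2T)$ to the charge. By (10), the charge of this buffer in (2) is therefore at most

$$-\sum_{s=1}^{2T}\lambda(s)y(s)-\sum_{s=1}^{2T-1}a(s)\Delta(s)+(1-q(2T))a(2T).$$

Since $\Delta(s)=q(s)-q(s+1)$,

$$\sum_{s=1}^{2T-1}q(s)\Delta(s)=\frac12\sum_{s=1}^{2T-1}\Delta(s)^2+\frac{q(1)^2-q(2T)^2}2 .$$

Write $q=q(2T)$. The boundary terms in the charge total at most $(1-q)(W+Vq)+Vq^2/2\le W+V$. Summing over buffers and using $\sum_tG(t)=\sum_tf(x(t))+\sum_{s\le2T}\lambda(s)\cdot y(s)$ gives (5).

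**Proof of (6).** As in Appendix A(a), $\mathcal U^*(T)$ equals $\sum_tf(x^*(t))$ minus the charges of $a^*$, with $a^*(2T)$ replaced by zero. Using $\phi(w)\ge\lambda(s)w$ and (10),

$$\mathcal U^*(T)\le\sum_tf(x^*(t))+\sum_{s=1}^{2T}\lambda(s)\cdot y^*(s)+\sum_{j,s}a_j^*(s)\Delta_j(s).$$

By (4), the first two sums total at most $\sum_tG(t)$.

**Proof of (7).** Evaluate the objective in (4) at an action attaining $g_{z(t)}(\lambda(2t-2))$, with withdrawals $u$ and deposits $v$. This gives

$$G(t)\ge g_{z(t)}(\lambda(2t-2))+\Delta(2t-2)\cdot(v-u)+\Delta(2t-1)\cdot v .$$

Now sum over $t$, using $|v_j-u_j|\le d$, $0\le v_j\le d$ and $\Delta(0)=0$. ∎

## Appendix C – Proof of Lemma 3

For the analysis only, draw one more independent sample $\zeta_L$, and define $\hat\Delta^L$ and $\xi^{L+1}$ as before.

Fix a buffer and a step $s$, and omit both from the notation. Let $t=\lceil s/2\rceil$. Let $A\in[0,W]$ be any function of $z(1),\dots,z(t)$ and of randomness independent of all states and samples. Projection onto $[0,W]$ does not increase the distance to $A$, so (8) gives

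$$(A-\xi^l)\hat\Delta^l-\frac V4(\hat\Delta^l)^2\le\frac{(A-\xi^l)^2-(A-\xi^{l+1})^2}V.\tag{11}$$

The triples $(A,\xi^l,\hat\Delta^l)$ and $(A,\xi^l,\Delta^l)$ have the same law. For odd $s$ they are equal. For even $s$, condition on $z(1),\dots,z(t)$, on $\zeta_1,\dots,\zeta_{l-1}$, and on the extra randomness. Then $A$ and $\xi^l$ are fixed, while $\hat\Delta^l$ and $\Delta^l$ are the same function evaluated at $\zeta_l$ and at $z(t+1)$. Both arguments have conditional law $\pi$.

Take expectations in (11), replace $\hat\Delta^l$ by $\Delta^l$ on the left, and sum over $l$. Adding the inequality $\theta d|\Delta^l|-\frac V4(\Delta^l)^2\le\theta^2d^2/V$ yields

$$\frac1L\sum_{l=1}^L\mathbb E\Big[(A-\xi^l)\Delta^l+\theta d|\Delta^l|-\frac V2(\Delta^l)^2\Big]\le\frac{W^2/L+\theta^2d^2}V.\tag{12}$$

Now fix a feasible causal policy for capacities $C$, with levels $a^*$. For controller $l$, add $1-\theta$ times (6) to $\theta$ times (7), and substitute the result into (5). The price $\lambda^l(2t-2)$ is independent of $z(t)$, so $\mathbb E\,g_{z(t)}(\lambda^l(2t-2))\ge g^*$. We obtain

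$$\begin{aligned}&(1-\theta)\mathbb E\,\mathcal U^*(T)+\theta Tg^*-\mathbb E\,\Psi_T(x^l;V+W)\\&\qquad\le|V+W|+\sum_{j,s}\mathbb E\Big[\big((1-\theta)a_j^*-\xi_j^l\big)\Delta_j^l+\theta d|\Delta_j^l|-\frac{V_j}2(\Delta_j^l)^2\Big].\end{aligned}$$

Average over $l$, and apply (12) with $A=(1-\theta)a_j^*(s)$ at each of the $2T-1$ steps. By concavity, the value of $\bar x$ is at least the average value of the $x^l$. Taking the supremum over policies completes the proof. ∎

## Appendix D – Proofs of Theorems 1 and 2

Let $\tau_L$ be the number of slots of frame $L$ up to time $T$. Only frames with $L\le T$ occur, and $\tau_L\le L$ unless $L=T_0$. The samples of each frame are independent of its states, and $V+W\le B$. By Lemma 1(b) and superadditivity, $\mathcal U(T)$ is at least the sum of the values of the frames.

**Theorem 1.** We use the identity $d^2\sum_jB_j^{-1}=\Gamma^2/|B|$. The frames with $\alpha>1$ come first, so Lemma 1(c) gives

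$$\mathrm{OPT}_T(B)\le\sum_{L:\,\alpha>1}\tau_Lg^*+\sum_{L:\,\alpha\le1}\big(\mathrm{OPT}_{\tau_L}(B)+|B|\big).\tag{13}$$

If $\alpha>1$, apply Lemma 3 with $\theta=1$. The expected value of the frame falls short of its term in (13) by at most

$$\frac{2\tau_L\alpha\Gamma^2}{|B|}+\frac{|B|}\alpha=\frac{2\Gamma\tau_L}{\sqrt L}+\Gamma\sqrt L .$$

If $\alpha\le1$, then $|B|\le\Gamma\sqrt L$. Apply Lemma 3 with $\theta=\alpha$ and $C=B$, and use $\tau_Lg^*\ge\mathrm{OPT}_{\tau_L}(B)$. The shortfall is at most

$$2\tau_L\Big(\frac{|B|}{\alpha L}+\frac{\alpha\Gamma^2}{|B|}\Big)+2|B|\le\frac{4\Gamma\tau_L}{\sqrt L}+2\Gamma\sqrt L .$$

The total is at most $6\Gamma\sum_L\sqrt L+4\Gamma T/\sqrt{T_0}$. Since $\sum_L\sqrt L\le(2+\sqrt2)\sqrt T$, the regret bound follows. Each of its two terms is at most $\epsilon JT/2$ when $T\ge42^2d^2\chi/\epsilon^2$ and $T_0\ge64d^2\chi/\epsilon^2$. ∎

**Theorem 2.** Split $\mathrm{OPT}_T((1-\delta)B)$ over the frames by Lemma 1(c). Apply Lemma 3 with $\theta=0$ and $C=W$. Each frame contributes at most

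$$|B|\Big(\frac{2(1-\delta)^2}\delta+1+(1-\delta)\Big)\le\frac{2|B|}\delta .$$

There are at most $\log_2(2T)$ frames. ∎

## Appendix E – Proof of Theorem 3

**The network.** Take one source with a battery and a data queue, both of capacity one, and one link to its destination. Let $U(r)=r$ and $R_{\max}=1$. The feasible powers and rates satisfy $0\le P\le1$ and $0\le\mu\le\sigma P$. The net utility is then the amount delivered.

Define $m$ by $\sqrt m=\min\{\sqrt T,1/(4096\delta)\}$, and put $\rho=m/T$ and $\eta=1/(16\sqrt m)$. We take $c_0$ large enough that $m\ge4$. Consider two laws $\pi_+$ and $\pi_-$:

| State | Harvest | Gain $\sigma$ | Probability under $\pi_\pm$ |
|---|---|---|---|
| charging | 1 | 0 | $\rho(1\mp\eta)/4$ |
| weak | 0 | 1/2 | $\rho/2$ |
| strong | 0 | 1 | $\rho(1\pm\eta)/4$ |
| idle | 0 | 0 | $1-\rho$ |

Every policy has $\mathcal U(T)\le\sum_t\sigma(t)P(t)$. In bounding this sum, we may assume that the policy spends nothing when $\sigma=0$ and stores all energy that fits. This change keeps its other powers feasible.

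**The loss under each law.** Let $E(t)$ be the battery level. Let $P_w(t)\le E(t)$ be the power the policy would use if slot $t$ were weak. Both are functions of the earlier states and the random seed. Define

$$\nu_+=\frac{1+\eta}2,\qquad\nu_-=\frac12-\frac\eta4,\qquad\gamma_\pm=\frac{1\mp\eta}4\,\nu_\pm\le\frac14,$$

and let $Y_\pm(t)=\sigma(t)P(t)+\nu_\pm(E(t+1)-E(t))$. Averaging over the four states gives

$$\begin{aligned}\mathbb E_+[Y_+(t)\mid\text{past}]&\le\rho\big[\gamma_+-\tfrac\eta4P_w(t)\big],\\\mathbb E_-[Y_-(t)\mid\text{past}]&\le\rho\big[\gamma_--\tfrac\eta8(E(t)-P_w(t))\big].\end{aligned}\tag{14}$$

Equality holds if the battery is emptied in every strong slot.

Consider the policy that keeps the data queue full and empties the battery in strong slots. In weak slots it spends nothing under $\pi_+$ and everything under $\pi_-$. By (14), it delivers at least $m\gamma_\pm-1$ in expectation. Scaling all its actions by $1-\delta$ shows that

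$$\mathrm{OPT}_T((1-\delta)B)\ge m\gamma_\pm-1-\delta m/4 .$$

Let $\mathcal R_\pm$ be the regrets of the given algorithm against this benchmark. Since $\sum_t\sigma(t)P(t)\le\sum_tY_\pm(t)$,

$$\mathcal R_++\mathcal R_-\ge\frac{\rho\eta}8\sum_{t=1}^T\Big(\mathbb E_+P_w(t)+\mathbb E_-[E(t)-P_w(t)]\Big)-2-\frac{\delta m}2.\tag{15}$$

**The laws are hard to distinguish.** Their relative entropy over $T$ slots is

$$\frac{m\eta}2\ln\frac{1+\eta}{1-\eta}\le2m\eta^2=\frac1{128}.$$

By Pinsker's inequality, their total variation distance is at most $1/16$.

Let $A_t$ be the event that some slot before $t$ is not idle and the last such slot is charging. On $A_t$ we have $E(t)=1$. The $t$-th summand in (15) is therefore at least the mass that the two laws share on $A_t$, which is at least $\Pr_-(A_t)-1/16$.

If $t-1\ge1/\rho$, then $\Pr_-(A_t)\ge(1-e^{-1})/4\ge1/8$. Since $m\ge4$, at least $T/2$ slots satisfy this condition. The other summands are nonnegative. Hence

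$$\mathcal R_++\mathcal R_-\ge\frac{\sqrt m}{4096}-2-\frac{\delta m}2\ge\frac{\sqrt m}{8192}-2 .$$

Finally, take $J/2$ disjoint copies driven by the same state. The last inequality holds for every copy. Sum it over the copies, choose the worse of the two laws, and take $c_0$ large enough to absorb the constant. ∎

## Appendix F – Proof of Theorem 4

Fix a policy $\Pi$ from the definition of $U^*$. For an integer $M$, let $r^M$ be its mean admission rate over the first $MH$ slots, and let

$$\eta_M=\frac1{MH}\sum_{j\notin\mathcal E}\mathbb E\,Q_j(MH+1).$$

Then $r^M\to\bar r$. The expected backlog has a finite time average and bounded increments, so $\eta_M\to0$ along a subsequence.

**A comparison plan.** Divide time into blocks of $H$ slots. For each block, draw $k$ uniformly from $\{0,\dots,M-1\}$, simulate a fresh copy of $\Pi$ on $kH$ private states, and then feed it the real states of the block. Use its actions, with the admissions replaced by $r^M$.

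Let $y^*$ be the resulting flows. Over a block, the expected net inflow is nonnegative at every buffer, and it totals $H\eta_M$ over the data queues. Evaluating the objective that defines $g_z$ at these actions gives

$$g^*\ge U_{tot}(r^M)-\eta_M.\tag{16}$$

Fix one of the $L$ controllers. By (4),

$$\sum_tG(t)\ge TU_{tot}(r^M)+\sum_{s=1}^{2T}\lambda(s)\cdot y^*(s).$$

**Batteries.** Let $a_j^*(s)\in[0,B_j]$ be the level in the current simulation, with $a_j^*(0)=0$. Its adjustment is at most $B_j$ at the first step of a block, and is nonpositive at the other steps. Since $\lambda_j\in[0,1]$, (10) gives

$$\sum_{s=1}^{2T}\lambda_j(s)y_j^*(s)\ge-\sum_{s=1}^{2T-1}a_j^*(s)\Delta_j(s)-B_j\lceil T/H\rceil .$$

**Data queues.** Their offsets are zero. So $|\Delta_j(s)|\le d/K$, and within a block the price stays within $dH/K$ of its value just before the block. That value lies in $[-1,0]$ and is independent of the block's flows $y^*$. The data queues therefore contribute at least $-H\eta_M-2Jd^2H^2/K$ per complete block in expectation.

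**Combining the bounds.** Put

$$Z=U_{tot}(r^M)-\eta_M-\frac{B_{\mathcal E}}H-\frac{2Jd^2H}K .$$

The preceding estimates give

$$\mathbb E\sum_tG(t)\ge TZ-\mathbb E\sum_{j\in\mathcal E,\,s}a_j^*(s)\Delta_j(s)-O(1),$$

where $O(1)$ is bounded in $T$. From (7) and (16) we also have

$$\mathbb E\sum_tG(t)\ge TZ-d\,\mathbb E\sum_{j\in\mathcal E,\,s}|\Delta_j(s)| .$$

Combine these with weights $1-\alpha$ and $\alpha$, and substitute into (5). The data-queue terms in the sum in (5) are nonnegative and may be dropped. Average over the controllers, and apply (12) to the batteries with $\theta=\alpha$ and $A=(1-\alpha)a_j^*(s)$. Concavity and Lemma 1(b) then give

$$\liminf_{T\to\infty}\frac{\mathbb E\,\mathcal U(T)}T\ge Z-2\Big(\frac{(1-\alpha)^2B_{\mathcal E}}{\alpha L}+\frac{\alpha\Gamma_{\mathcal E}^2}{B_{\mathcal E}}\Big)\ge Z-\frac{4\Gamma_{\mathcal E}}{\sqrt L}.$$

Let $M\to\infty$ along the subsequence, and take the supremum over $\Pi$. ∎

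## Appendix G – Proof of Theorem 5

By Lemma 1(b), (5) and (6), it suffices to bound $\sum_s\big[(a^*-\xi)\Delta-\frac V2\Delta^2\big]$ for each buffer. We first claim that

$$(a^*-\xi)\Delta\le(a^*-\omega\cdot\psi)\tilde\Delta .$$

If $\Delta(\omega\cdot\psi-\xi)\le0$, this is immediate. Otherwise, either $\xi=W$ and $\Delta>0$, or $\xi=0$ and $\Delta<0$. In both cases the left side is nonpositive and the right side is zero.

Let $e=a^*-\omega^*\cdot\psi$ and $\gamma(s)=\tilde\Delta(s)\psi(s)$. The right side of the claim equals $e\tilde\Delta+(\omega^*-\omega)\cdot\gamma$, and

$$e\tilde\Delta\le\frac{e^2}V+\frac V4\Delta^2.\tag{17}$$

Put $S_s=\sum_{r\le s}\gamma(r)$ and $S=S_{2T-1}$. Then $\sum_sS_{s-1}\cdot\gamma(s)=\frac12\big(\|S\|^2-\sum_s\|\gamma(s)\|^2\big)$. At step $s$, the vector $10\omega/V$ differs from $S_{s-1}$ by at most the two terms $\gamma(s-1)$ and $\gamma(s-2)$. Since $\|\gamma\|\le|\Delta|$,

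$$\sum_s(\omega^*-\omega)\cdot\gamma\le\omega^*\cdot S-\frac V{20}\|S\|^2+\frac V{10}\Big(\frac12+2\Big)\sum_s\Delta^2\le\frac{5\|\omega^*\|^2}V+\frac V4\sum_s\Delta^2.\tag{18}$$

The quadratic terms in (17) and (18) cancel against $-\frac V2\sum_s\Delta^2$. Summing over buffers with $V_j=\delta B_j$ proves the theorem. ∎
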